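# Topological Problems on Random Images: Networks with One Hidden Layer Do No Better Than Perceptrons of Logarithmic Order

Claude

*Autonomous unpublished manuscript*

Minsky and Papert determined what perceptrons of bounded order can say about the topology of an image. We ask the same of the function estimators that succeeded perceptrons, measuring error on images with $d$ independent pixels.

We show that on every topologically invariant target, a network with one hidden layer and total output weight $V$ is matched by a perceptron of order $O(\log dV)$. This holds for squared error and for every convex Lipschitz loss. There are corresponding results for hinge functions, trigonometric sums, Gaussian radial basis functions and trees.

Hence the logarithm of the weight a network needs is, up to logarithmic terms, the order of the problem. It also follows that a training algorithm running in quasi-polynomial time competes with the best network.

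For deciding whether two sides of a random $n\times n$ image are connected, we find the exact exponent. The weight required is $\exp(n^{3/4+o(1)})$. If the hidden layer is preceded by an arbitrarily deep convolutional stage with receptive field $n^\beta$, the size required is $\exp(n^{\frac34(1-\beta)+o(1)})$. Below these thresholds, no network asymptotically improves on a constant prediction.

## 1. Introduction

What does a hidden layer buy? Approximation theory gives one answer. By the results of Jones (1992) and Barron (1993), a function that is a combination of sigmoids with moderate total weight can be approximated with few of them, whatever the dimension. No basis fixed in advance does nearly as well on this class.

That answer leaves open which problems of interest belong to the class. Campi and Kumar, comparing this theory with the older theory of perceptrons, single out three gaps. The restrictions on the function class are poorly understood. No tractable training algorithm is available. And there is no counterpart of the analysis by Minsky and Papert (1988) of high level problems such as connectedness.

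For topological problems on random images, a single theorem addresses all three. We take up the following questions.

(i) *Which topological problems can a network with one hidden layer solve?* Those that a perceptron can solve with order logarithmic in the weight of the network, and no others (Theorem 1). The converse holds with a loss of one logarithmic factor (Corollary 2).

(ii) *Can the training be done?* Yes, in quasi-polynomial time (Theorem 4).

(iii) *How large a network does connectedness require?* The exponent is $3/4$ (Theorem 6).

(iv) *How much does convolution help?* A receptive field of side $r$ replaces $n$ by $n/r$ (Theorem 7).

The idea is to average the network over random deformations of the image. The target does not change, so by convexity the error does not increase. We show that what remains of the network is very nearly a perceptron of low order.

## 2. Some History: From Order to Size

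Averaging over symmetries of the target is the device behind the group invariance theorem of Minsky and Papert (1988). Their symmetries are permutations of the retina. Ours depend on the image.

Exponential lower bounds for one hidden layer go back to Hajnal et al. (1993). Krause and Pudlák (1997), and then Sherstov (2011) with the pattern matrix method, showed how to turn a function of high order into one that requires a large network. They replace each variable by a selector, which makes most of the new variables irrelevant at any given input. This is the work closest to ours, and inequality (6.3) below adapts Sherstov's spectral estimate. The difference is that we change neither the function nor the distribution, since a random image supplies its own selectors. Daniely (2017) relates shallow networks to polynomials of low degree for another class of targets, the functions of the inner product of two unit vectors.

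Connectedness in random images is the subject of percolation theory. Benjamini, Kalai and Schramm (1999) proved that the crossing event is asymptotically uncorrelated with every threshold unit. Bounding that correlation can give only a polynomial lower bound on the weight, because some single pixel already has correlation at least $n^{-2}$. Garban, Pete and Schramm (2010) located the Fourier spectrum of the event, and the number $3/4$ comes from their theorem.

Li and Mossel (2025) deduced lower bounds on statistical query learning from that spectrum. Bayo, Honecker and Römer (2023) observed experimentally that a convolutional network fails to detect spanning clusters. Our bounds concern what a network can represent, however it is trained. We know of no earlier determination of the growth rates in (iii) and (iv).

## 3. Topological Problems Are Locally Redundant

An image is a point $x\in\{0,1\}^d$. Its pixels are independent, and each is black (equal to 1) with a fixed probability $q\in(0,1)$. We write $\langle f,g\rangle=E[fg]$ and $\|g\|^2=E|g|^2$.

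A *perceptron of order $k$* is a linear combination of functions that each depend on at most $k$ pixels. We use the term for the real valued sum, before any threshold is applied.

The functions
$$\chi_S(x)=\prod_{i\in S}\frac{x_i-q}{\sqrt{q(1-q)}}$$
form an orthonormal basis, and we write $g=\sum_S\hat g(S)\chi_S$. Let $g^{\le k}$ be the sum over $|S|\le k$, and let $g^{>k}=g-g^{\le k}$. Then $g^{\le k}$ is the perceptron of order $k$ nearest to $g$.

Suppose that for each pixel $i$ we are given a set $N_i$ of other pixels and an event $E_i$ determined by them. We assume that

(i) $P(E_i)\ge p>0$;

(ii) each set $\bar N_i:=N_i\cup\{i\}$ has at most $\Delta$ elements, and each pixel lies in at most $\Delta$ of these sets.

We say that $i$ is *screened* when $E_i$ occurs. A function $F$ is *locally redundant* if changing a screened pixel never changes $F$.

### Example 1: Topological Invariants

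Let the retina be a square or cubical array of side at least 2, in any fixed dimension $s$. Identify an image with the union of its closed black cells. Call $F$ *topologically invariant* if it takes equal values on images that are carried to one another by a continuous deformation of the surrounding space.

Let $N_i$ consist of the pixels touching $i$, and choose one, $i'$, that shares a face with $i$. Let $E_i$ be the event that $i'$ is black and the rest of $N_i$ is white. Blackening $i$ then adds a bump to $i'$, which can be pushed back in without disturbing anything else.

Thus *every topological invariant is locally redundant*, with $\Delta=3^s$ and $p=q(1-q)^{\Delta-2}$. This includes all functions of the numbers of components and holes, of their nesting, and, in three dimensions, of their knotting and linking.

### Example 2: Connectedness of Opposite Sides

A large random image is almost never connected as a whole. The natural question is whether two of its sides are connected to each other.

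Take the retina $\{1,\dots,n\}^2$ with $n\ge2$ and $q=1/2$. Let two pixels be adjacent when their difference is $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. This is the hexagonal tiling of the game of Hex. Put $\psi_n(x)=1$ if a black path joins the left column to the right column, and $\psi_n(x)=-1$ otherwise. By symmetry between the colors, $E\psi_n=0$.

A pixel whose neighbors are all white lies on no such path. So $\psi_n$ is locally redundant, with $\Delta=7$ and $p=2^{-6}$.

## 4. Measuring the Complexity of an Estimator

One measure of complexity will serve for several methodologies. Given a set $I$ of pixels, write $x=(u,v)$, where $u$ is the part of the image in $I$ and $v$ is the rest. Define
$$\kappa(g):=\max_I\ \inf\Big\{\sum_t\|A_t\|\,\|B_t\|\ :\ g(u,v)=\sum_tA_t(u)B_t(v)\Big\}.\tag{4.1}$$
This is the largest trace norm of $g$ regarded as a matrix. It is a norm, and $\kappa(g)\ge\|g\|$. The estimates in the following examples are standard.

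### Example 3: Sigmoids and Hinges

A *sigmoidal network of weight $V$* is a function
$$g(x)=c_0+\sum_jc_j\,\sigma_j(w_j^Tx+\theta_j),\qquad |c_0|+\sum_j|c_j|\le V,$$
where each $\sigma_j$ is monotone with values in $[0,1]$. The number of nodes and the real parameters $w_j,\theta_j$ are unrestricted. We claim that
$$\kappa(g)\le(d+1)V.\tag{4.2}$$

Since $\sigma=\int_0^1 1[\sigma>t]\,dt$, each node is an average of functions of the form $1[a(u)>b(v)]$. Replace the values of $a$ and $b$ by their ranks among all the values taken by either. These are integers with $d+1$ binary digits, and
$$1[a>b]=\sum_{t=0}^{d}\ \sum_{z\in\{0,1\}^t}1[a\text{ begins with }z1]\ 1[b\text{ begins with }z0].$$
For fixed $t$, the events concerning $a$ are disjoint, and so are those concerning $b$. By the Cauchy–Schwarz inequality, each $t$ contributes at most 1 to (4.1). This proves (4.2).

A hinge is an affine function plus or minus the positive part of another. On the cube, it is a sigmoidal network whose weight is at most four times the sum of the absolute values of its coefficients. So hinge and ReLU networks are covered too.

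### Example 4: Sums with Unrestricted Coefficients

Suppose that for every $I$ the function $g$ is a sum of $M$ products $A(u)B(v)$. The singular value decomposition gives
$$\kappa(g)\le\sqrt M\,\|g\|,\tag{4.3}$$
however large the coefficients are.

A Gaussian radial basis function is one such product, and so is a leaf of a decision tree. A sinusoid of arbitrary frequency is a sum of two. A ridge function $\phi(w^Tx)$ with arbitrary $\phi$ and integer weights $|w_i|\le L$ is a sum of at most $dL+1$.

When $|F|\le1$, an estimator with $\|g\|>2$ has larger squared error than the zero function. So for squared error, only the number of terms matters in (4.3).

## 5. Replacing a Network by a Perceptron

The following is our main result. The screening events are regarded as fixed.

**Theorem 1.** *There is a constant $C$, depending only on $p$ and $\Delta$, with the following property. For every function $g$ and every $\epsilon>0$ there is a perceptron $\tilde g$ of order at most*
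$$C\log\big(2+\kappa(g)/\epsilon\big)$$
*such that, for every locally redundant $F$:*

*(a) $E\,\ell(F,\tilde g)\le E\,\ell(F,g)+\epsilon$ for every loss $\ell$ that is convex and 1-Lipschitz in its second argument;*

*(b) $\|F-\tilde g\|^2\le\|F-g\|^2+\epsilon$ whenever $|F|\le1$.*

Part (a) includes the absolute, hinge and logistic losses. Note that $\tilde g$ does not depend on $F$. One perceptron matches the network on all topological problems at once. Nor is $g$ required to be a good approximation.

The proof is in the next section. We first note that the bound is nearly exact for each individual target. Let $k(\eta)$ be the least order of a perceptron with squared error at most $\eta$ on $F$. Let $V(\eta)$ be the infimum of the weights of sigmoidal networks with squared error at most $\eta$.

**Corollary 2.** *If $F$ is locally redundant and $|F|\le1$, then for all $\eta\ge0$ and $\epsilon>0$,*
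$$k(\eta+\epsilon)\le C\log\big(2+dV(\eta)/\epsilon\big),\qquad V(\eta)\le(Cd)^{k(\eta)},$$
*where $C$ depends only on $p$, $\Delta$ and $q$.*

**Proof.** The first inequality follows from Theorem 1(b) and (4.2).

For the second, let $\mathrm{sat}(t)=\min(1,\max(0,t))$. A product of pixels is a single node:
$$\prod_{i\in S}x_i=\mathrm{sat}\Big(\sum_{i\in S}x_i-|S|+1\Big).$$
Hence $\chi_S$ is a network of weight at most $(2/\sqrt{q(1-q)})^{|S|}$. Since $|\hat F(S)|\le1$, the function $F^{\le k}$ has weight at most $(1+2d/\sqrt{q(1-q)})^k$. ∎

So a topological problem can be solved to every fixed accuracy by networks of quasi-polynomial weight if and only if it can be so solved by perceptrons of polylogarithmic order. On these problems, choosing the basis functions adaptively gives at most a quasi-polynomial advantage over fixing them in advance.

Some hypothesis on $F$ is needed. For $q=1/2$, the parity of all the pixels is a network of weight $O(d)$, yet it is orthogonal to every perceptron of order less than $d$.

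## 6. Averaging over Random Deformations

Say that two distinct pixels $i,j$ *conflict* if $\bar N_i$ meets $\bar N_j$. We deform an image $x$ as follows.

### The Deformation

1. Mark each pixel with probability $1/2$, independently of the others and of $x$. Let $I$ be the set of marked pixels that conflict with no marked pixel.
2. Let $W$ be the set of pixels of $I$ that are screened in $x$.
3. Draw the colors of the pixels of $W$ afresh. Call the result $Dx$.

Define $Kg(x):=E[g(Dx)\mid x]$, and let $K_I$ be the same operator with $I$ held fixed.

Fix $I$ and write $x=(u,v)$ as before. The sets $N_i$, $i\in I$, are disjoint from one another and from $I$. Hence $W$ is a function of $v$, and the events $\{i\in W\}$, $i\in I$, are independent. It follows that $Dx$ has the same distribution as $x$, so $\|Kg\|\le\|g\|$. It also follows that $F(Dx)=F(x)$ for every locally redundant $F$, because the pixels of $W$ can be changed one at a time while all of them remain screened.

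Since each factor of $\chi_S$ has mean zero,
$$K_I\chi_S=\chi_S\cdot1[S\cap W=\emptyset].\tag{6.1}$$
The right side depends on at most $\Delta|S|$ pixels. So $K$ multiplies the order of a perceptron by at most $\Delta$.

The main point is that $K$ also removes the high order part of any estimator of moderate complexity.

**Proposition 3.** *Let $b=2^{-\Delta^2}/(2\Delta^4)$. For every $g$ and every integer $m\ge1$,*
$$E\,|Kg^{>m}|\le\frac3p\,\kappa(g)\,e^{-pbm/8}.$$

**Proof.** We first show that $I$ is likely to contain a fixed fraction of any large set. The event $\{i\in I\}$ depends on at most $\Delta^2$ marks and has probability at least $2^{-\Delta^2}$. It shares a mark with at most $\Delta^4$ such events, counting itself. Hence a set $S$ with $|S|>m$ contains at least $m/\Delta^4$ pixels for which these events are independent. The expected number of them in $I$ is at least $2bm$. Chernoff's bound gives
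$$P\big(|S\cap I|\le bm\big)\le e^{-bm/4}.\tag{6.2}$$

Next fix $I$. Let $A(u)$ be a combination of those $\chi_S$ with $S\subseteq I$ and $|S|=j$, and let $B(v)$ be arbitrary. By (6.1) and orthonormality,
$$E_u|K_I(AB)|\le|B(v)|\Big(\sum_S\hat A(S)^2\,1[S\cap W(v)=\emptyset]\Big)^{1/2}.$$
Each indicator has expectation at most $(1-p)^j$. Applying the Cauchy–Schwarz inequality in $v$, we obtain
$$E|K_I(AB)|\le(1-p)^{j/2}\,\|A\|\,\|B\|.\tag{6.3}$$

Now write $g^{>m}=\sum_jg_j$, where $g_j$ collects the terms with $|S|>m$ and $|S\cap I|=j$. Take any representation $g=\sum_tA_tB_t$. We obtain $g_j$ from it by keeping the terms of degree exactly $j$ in each $A_t$, and the terms of degree greater than $m-j$ in each $B_t$. Neither operation increases a norm. So (6.3) gives $E|K_Ig_j|\le(1-p)^{j/2}\kappa(g)$, and therefore
$$\sum_{j>bm}E|K_Ig_j|\le\frac2p\,\kappa(g)\,e^{-pbm/2}.\tag{6.4}$$

For the remaining terms we average over $I$. By (6.2),
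$$E_I\Big\|\sum_{j\le bm}g_j\Big\|^2=\sum_{|S|>m}\hat g(S)^2\,P\big(|S\cap I|\le bm\big)\le\kappa(g)^2e^{-bm/4}.$$
Since $K_I$ is a contraction, these terms contribute at most $\kappa(g)e^{-bm/8}$ to $E|Kg^{>m}|$. Adding (6.4) proves the proposition. ∎

**Proof of Theorem 1.** Choose the least $m\ge1$ for which the bound in Proposition 3 is at most $\epsilon/2$, and put $\tilde g:=Kg^{\le m}$. Its order is at most $\Delta m\le C\log(2+\kappa(g)/\epsilon)$, and
$$E|Kg-\tilde g|\le\epsilon/2.\tag{6.5}$$

By Jensen's inequality and the properties of $D$,
$$E\,\ell(F,Kg)\le E\,\ell\big(F(x),g(Dx)\big)=E\,\ell\big(F(Dx),g(Dx)\big)=E\,\ell(F,g).$$
Together with (6.5), this proves (a).

In the same way, $\langle F,Kg\rangle=\langle F,g\rangle$. If $|F|\le1$, then (6.5) gives $\langle F,\tilde g\rangle\ge\langle F,g\rangle-\epsilon/2$. Also $\|\tilde g\|\le\|g\|$. Expanding $\|F-\tilde g\|^2$ proves (b). ∎

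### Example 5: The Theorem Stops at One Hidden Layer

Take a planar square retina with $q=1/2$, and let $F$ be $+1$ or $-1$ according to the parity of the Euler number. The Euler number is the number of black vertices, minus the number of black edges, plus the number of black cells. Each vertex, edge or cell is detected by one node. So a network with two hidden layers and $O(d)$ nodes computes $F$ exactly.

Now consider the pixels whose two coordinates are multiples of 3. With probability tending to 1, at least $cd$ of them have only white neighbors, where $c>0$ is a constant. Conditionally on all the other pixels, $F$ is plus or minus the parity of these. It is therefore conditionally orthogonal to every perceptron of order less than $cd$. Such a perceptron has squared error and hinge loss at least $1-o(1)$.

By Theorem 1, one hidden layer needs weight $e^{\Omega(d)}$ to improve on the zero function by a fixed amount in either loss.

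## 7. A Training Algorithm for Topological Problems

Suppose we observe independent pairs $(x_1,y_1),\dots,(x_N,y_N)$ with $|y_t|\le1$ and $E[y_t\mid x_t]=F(x_t)$. Assume that $q$ is known. We use the low degree algorithm of Linial, Mansour and Nisan (1993):
$$\widehat F_N:=\sum_{|S|\le k}\Big(\frac1N\sum_{t=1}^Ny_t\,\chi_S(x_t)\Big)\chi_S.$$

**Theorem 4.** *Let $F$ be locally redundant, let $V\ge1$ and $0<\epsilon<1$. Take $k=\lceil C\log(2+V/\epsilon)\rceil$, with $C$ as in Theorem 1, and $N=\lceil(d+1)^k/\epsilon\rceil$. Then*
$$E\|F-\widehat F_N\|^2\le\inf_{\kappa(g)\le V}\|F-g\|^2+2\epsilon.$$
*The number of arithmetic operations is $(d+1)^{O(\log(2+V/\epsilon))}$.*

**Proof.** There are at most $(d+1)^k$ coefficients. Each is estimated without bias and with variance at most $1/N$. Hence the expected error is at most $\|F^{>k}\|^2+\epsilon$. By Theorem 1(b), $\|F^{>k}\|^2\le\|F-g\|^2+\epsilon$ whenever $\kappa(g)\le V$. ∎

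Thus the best network of polynomial weight is matched in time $d^{O(\log d)}$ at any fixed accuracy. The finite algorithm of Campi and Kumar, which assumes nothing about the target, solves $\binom Nd$ quadratic programs for each node. Their obstruction to a convex reformulation does not arise here, because we never search for a best node.

## 8. The Order of Connectedness

We now specialize to the predicate $\psi_n$ of Example 2. From here on $q=1/2$, and $c,C$ denote positive absolute constants whose values may change from line to line.

Cut the plane into $r\times r$ squares, called *blocks*. For a block $B$, let $3B$ and $5B$ be the concentric squares of sides $3r$ and $5r$. Pixels outside the retina count as white. Let $h^{[\le k]}$ be the part of the expansion of $h$ on the sets $S$ that meet at most $k$ blocks, and let $h^{[>k]}$ be the rest.

If $\|h\|=1$, the *spectral sample* of $h$ is the random set $\mathcal S$ with $P(\mathcal S=S)=|\hat h(S)|^2$. For any set $A$ of pixels,
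$$P(\mathcal S\cap A=\emptyset)=\big\|E[h\mid\text{pixels outside }A]\big\|^2.\tag{8.1}$$
A set $A$ is *pivotal* in an image if recoloring it can change $\psi_n$. By (8.1), the probability that the spectral sample of $\psi_n$ meets $A$ is at most the probability that $A$ is pivotal.

We use the following published facts about uniformly random colorings of the hexagonal tiling.

**(P1)** There is an absolute constant $p_0>0$ such that each of the annuli $3B\setminus B$ and $5B\setminus3B$ contains a white circuit around its hole with probability at least $p_0$. A path of one color crosses an annulus with radii $s\le t$ with probability at most $C(s/t)^c$. These are the Russo–Seymour–Welsh estimates; see Nolin (2008).

**(P2)** For every $\delta>0$, four paths of alternating colors cross such an annulus with probability at most $C_\delta(s/t)^{5/4-\delta}$. Three paths of alternating colors cross a half-annulus with probability at most $C(s/t)^2$. See Smirnov and Werner (2001) and Nolin (2008).

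**(P3)** For every $\delta>0$, the spectral sample of $\psi_n$ satisfies $P(|\mathcal S|<n^{3/4-\delta})\to0$. Also, for any pixels $i,j$, the probability that both lie in $\mathcal S$ equals the probability that both are pivotal. See Theorem 7.4 and Section 2.3 of Garban, Pete and Schramm (2010). The empty set carries no mass here, since $E\psi_n=0$.

A routine moment calculation transfers (P3) from pixels to blocks.

**Proposition 5.** *Fix $0\le\beta<1$, let $r=n^{\beta+o(1)}$, and put $\gamma=\frac34(1-\beta)$. For every $\epsilon>0$,*
$$\big\|\psi_n^{[\le n^{\gamma-\epsilon}]}\big\|\to0\qquad\text{and}\qquad\big\|\psi_n^{[>n^{\gamma+\epsilon}]}\big\|\to0.$$

**Proof.** We must show that the number $X$ of blocks met by $\mathcal S$ lies between $n^{\gamma-\epsilon}$ and $n^{\gamma+\epsilon}$ with probability tending to 1.

Fix a small $\theta>0$. Call the pixels within distance $\theta n$ of the boundary the *rim*, and the others the *core*. Cover the rim by squares of side $\lceil\theta n\rceil+1$ placed along the boundary.

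A pivotal square is joined to the left and right sides by black paths, and to the top and bottom by white paths. Suppose it is the $j$-th square from the nearest corner. Three of these paths cross a half-annulus with radii of order $\theta n$ and $j\theta n$. One also crosses a disjoint annulus about the corner, with radii of order $j\theta n$ and $n$. By (P1) and (P2), this has probability at most $Cj^{-2}(j\theta)^c$, where we may take $c<1$. Summing over the squares,
$$P(\mathcal S\text{ meets the rim})\le C\theta^c.\tag{8.2}$$

By (P2), a block meeting the core is pivotal with probability at most $(r/n)^{5/4}n^{o(1)}$. So the expected number of such blocks met by $\mathcal S$ is at most $n^{\gamma+o(1)}$.

Next let $Q$ count the ordered pairs of core pixels of $\mathcal S$, equal or not, that lie in a common block. If two pixels at distance $s$ are both pivotal, there are four alternating paths in each of three disjoint annuli. Two of these surround the individual pixels and have outer radius of order $s$. The third surrounds both and has radii of order $s$ and $\theta n$. Hence
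$$EQ\le n^{2+o(1)}\sum_{s=1}^rs\cdot s^{-5/2}(s/n)^{5/4}\le(nr)^{3/4}n^{o(1)}.$$
When $\mathcal S$ avoids the rim, the Cauchy–Schwarz inequality gives $X\ge|\mathcal S|^2/Q$.

By Markov's inequality, (P3) and (8.2), both bounds on $X$ hold outside an event of probability $C\theta^c+o(1)$. Finally let $\theta\to0$. ∎

## 9. How Large a Network Does Connectedness Require?

The zero function has squared error 1 on $\psi_n$.

**Theorem 6.** *Fix $0<\epsilon<3/4$.*

*(a) If $\kappa(g_n)\le\exp(n^{3/4-\epsilon})$, then $\|\psi_n-g_n\|^2\ge1-o(1)$.*

*(b) There are sigmoidal networks $g_n$ of weight at most $\exp(n^{3/4+\epsilon})$ with $\|\psi_n-g_n\|\to0$.*

**Proof.** Apply Theorem 1(b) with accuracy $1/n$. It matches $g_n$ by a perceptron of order $O(n^{3/4-\epsilon})$. By Proposition 5 with $r=1$, that perceptron has squared error at least $1-o(1)$.

For (b), apply the second inequality of Corollary 2 with order $n^{3/4+\epsilon/2}$, and use Proposition 5 again. ∎

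By (4.2), the threshold in (a) applies to the weight of a sigmoidal network with arbitrary inner parameters. By (4.3), it applies to the number of terms in each estimator of Example 4, with no restriction on the coefficients.

A deep network of polynomial size computes $\psi_n$ exactly, by repeatedly squaring the adjacency matrix of the black pixels. So the exponential cost is due to the lack of depth.

## 10. Convolutional Networks

In practice the hidden layer is usually fed by a convolutional stage, not by the pixels. Suppose that each output of this stage depends on one $r\times r$ window. The input to a hidden node is then an *$r$-local sum*, by which we mean a sum of real functions that each depend on one such window. We allow these functions to be arbitrary, so the depth and the number of channels of the convolutional stage play no role.

A *network of field $r$ and size $V\ge1$* is a function
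$$g=\sum_jc_j\,\sigma_j(\Phi_j),\qquad\sum_j|c_j|\le V,\qquad\max_x|\Phi_j(x)|\le V,\tag{10.1}$$
where the $\Phi_j$ are $r$-local sums and each $\sigma_j$ is 1-Lipschitz with $|\sigma_j(0)|\le1$.

The size of such a network does not control $\kappa(g)$. Indeed, field 2 and polynomial size suffice for the function of Example 5. For connectedness we can nevertheless determine the size needed.

**Theorem 7.** *Fix $0<\beta<1$, and let $r=\lfloor n^\beta\rfloor$ and $\gamma=\frac34(1-\beta)$. Fix $0<\epsilon<\gamma$.*

*(a) Networks $g_n$ of field $r$ and size $\exp(n^{\gamma-\epsilon})$ satisfy $\|\psi_n-g_n\|^2\ge1-o(1)$.*

*(b) There are networks $g_n$ of field $r$ and size $\exp(n^{\gamma+\epsilon})$ with $\|\psi_n-g_n\|\to0$.*

The two parts are proved in the next two sections.

## 11. The Lower Bound: Deforming Whole Blocks

Call $\omega=e^{\mathrm i\Phi}$ a *local phase* if $\Phi$ is an $r$-local sum.

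Extend $\sigma_j$ from $[-V,V]$ by reflection to a function of period $4V$. Its mean is at most $1+V$ in absolute value. By Parseval's identity for its derivative and the Cauchy–Schwarz inequality, its other Fourier coefficients have absolute sum at most $2V/\sqrt3$. So (10.1) can be written in terms of local phases as
$$g=\sum_ta_t\,\omega_t,\qquad\sum_t|a_t|\le4V^2.\tag{11.1}$$

Use blocks of side $r$, and assume $n>5r$. Call $B$ *screened* if no black path crosses $5B\setminus3B$. This has probability at least $p_0$. When it occurs, no black path from the left side to the right side can visit $3B$.

We deform the image as before, but at the scale of blocks. Mark each block with probability $1/2$. Let $I$ consist of the marked blocks $B$ such that $5B$ is disjoint from $5B'$ for every other marked $B'$. For every screened $B\in I$, draw all the pixels of $3B$ afresh. Let $K$ and $K_I$ now denote the resulting averaging operators.

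This deformation preserves the distribution and the value of $\psi_n$. So $K$ is a contraction and $K\psi_n=\psi_n$. Moreover, if $h$ depends on $m$ blocks, then $K_Ih$ depends on at most $25m$ blocks, since each block lies in at most one square $3B$ with $B\in I$.

**Proposition 8.** *For every local phase $\omega$ and every integer $m\ge1$,*
$$\big\|(K\omega)^{[>25m]}\big\|\le3e^{-cm}.$$

**Proof.** Put
$$\rho_B:=\big|E[\omega\mid\text{pixels outside }B]\big|^2,\qquad\lambda_B:=1-E\rho_B,\qquad\Lambda:=\sum_B\lambda_B.$$
The terms of $\Phi$ whose windows miss $B$ contribute only a factor of modulus 1. Hence $\rho_B$ depends only on the pixels in $3B$. There are two cases.

*Case 1: $\Lambda\ge m/20$.* We show that $K\omega$ itself is small. By Jensen's inequality, for every image,
$$\big|E[\omega\mid\text{pixels outside }3B]\big|^2\le E[\rho_B\mid\text{pixels outside }3B]=1-\lambda_B.$$
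No window meets two of the squares $3B$, $B\in I$. Thus the averages over these squares factorize, and $|K_I\omega|^2$ is at most the product of $1-\lambda_B$ over the screened blocks of $I$. The screening events for $B\in I$ are independent, so
$$\|K_I\omega\|^2\le\prod_{B\in I}(1-p_0\lambda_B).$$

Divide the blocks into 81 classes according to their positions modulo 9. In some class the $\lambda_B$ sum to at least $\Lambda/81$. Within that class the events $\{B\in I\}$ are independent, each with probability at least $2^{-81}$. Therefore
$$\|K\omega\|^2\le E_I\|K_I\omega\|^2\le\exp\big(-2^{-81}p_0\Lambda/81\big)\le e^{-2cm}.$$

*Case 2: $\Lambda<m/20$.* We show that $\omega$ already has low order. Let $\mathcal S$ be its spectral sample. Divide the blocks into 9 classes according to their positions modulo 3. Within a class the squares $3B$ are disjoint. So for any family $\mathcal A$ of blocks in one class, (8.1) gives
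$$P(\mathcal S\text{ meets no block of }\mathcal A)=E\prod_{B\in\mathcal A}\rho_B=\prod_{B\in\mathcal A}(1-\lambda_B).$$
Thus $\mathcal S$ meets the blocks of a class independently, with probabilities $\lambda_B$. The number $Y$ of them that it meets satisfies $E\,2^Y\le e^\Lambda$. Hence
$$\big\|\omega^{[>m]}\big\|^2\le9\,e^{m/20}\,2^{-m/9}\le9e^{-2cm}.$$
The function $K\omega^{[\le m]}$ has no terms meeting more than $25m$ blocks, and $K$ is a contraction. This gives the result. ∎

**Proof of Theorem 7(a).** By (11.1) and Proposition 8,
$$\|\psi_n-g\|\ge\|\psi_n-Kg\|\ge\big\|\psi_n^{[>25m]}\big\|-12V^2e^{-cm}.$$
Take $m=\lceil n^{\gamma-\epsilon/2}\rceil$ and $V=\exp(n^{\gamma-\epsilon})$. The first term tends to 1 by Proposition 5, and the second tends to 0. ∎

## 12. The Upper Bound: Short Records of Blocks

By Proposition 5, $\psi_n$ is close to a sum of functions of $k\approx n^\gamma$ blocks each. This is not yet enough, since $k$ blocks contain about $kr^2$ pixels. We must compress what a block contributes to connectedness. Describing a configuration by its few large clusters is a familiar idea in percolation; see Schramm and Smirnov (2011). We need an exact and local version of it.

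In this section the blocks have side $\lfloor r/5\rfloor$, so that $5B$ fits in one window, and $n$ is large.

Consider the black components of the image restricted to $3B$ that meet both $B$ and the outermost layer of $3B$. For each of them, call its lexicographically first pixel in $B$ a *representative*. The *record* of $B$ lists

(i) the representatives lying in $3B$;

(ii) which of them are connected to each other within $5B$;

(iii) which of them are connected within $5B$ to the left side of the retina, and which to the right side.

The record depends only on the pixels in $5B$.

**The records determine $\psi_n$.** A chain of recorded connections from left to right certainly gives a black path. Conversely, take a black path from left to right. If a pixel of it lies in $B$, the path leaves $3B$, so that pixel is connected within $3B$ to a representative in $B$. The next pixel of the path lies in a block $B'\subseteq3B$, and is connected within $3B'\subseteq5B$ to a representative in $B'$. The record of $B$ therefore connects these two representatives. The two ends of the path are recorded under (iii).

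**The records are short.** Let $\nu_B$ be the number of representatives in $B$. Distinct representatives give disjoint black crossings of $3B\setminus B$. The inequality of van den Berg and Kesten (1985) bounds the probability of $j$ disjoint crossings by the $j$-th power of the probability of one. With (P1), this gives $P(\nu_B\ge j)\le(1-p_0)^j$. Hence $E\,e^{81c\nu_B}\le2$ for some $c>0$.

Let $\mathcal A$ be a family of at most $k$ blocks. Let $\mathcal A^+$ consist of the at most $25k$ blocks $B$ for which $5B$ meets $\mathcal A$. Let $Z$ be the total number of representatives listed in the records of $\mathcal A^+$, counted with repetition. Then $Z\le9\sum\nu_B$, where the sum runs over at most $49k$ blocks. The $\nu_B$ are independent within each class modulo 3. Hölder's inequality over the nine classes gives
$$P(Z>T)\le2^{6k}e^{-cT}.\tag{12.1}$$
Each listed representative is described by its position, the label of its connectivity class, and two bits. So the records of $\mathcal A^+$ take at most $n^{C(T+k)}$ joint values with $Z\le T$.

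**Proof of Theorem 7(b).** Let $k=\lceil n^{\gamma+\epsilon/2}\rceil$. By Proposition 5, it suffices to approximate $\psi_n^{[\le k]}$. By inclusion and exclusion over families of blocks meeting the retina,
$$\psi_n^{[\le k]}=\sum_{|\mathcal B|\le k}\ \sum_{\mathcal A\subseteq\mathcal B}(-1)^{|\mathcal B\setminus\mathcal A|}\,E[\psi_n\mid\text{pixels in }\mathcal A].\tag{12.2}$$
This sum has at most $J:=(2n^2+1)^k$ terms.

Fix $\mathcal A$. Let $x'$ be an independent random image, and let $z$ agree with $x$ on $\mathcal A$ and with $x'$ elsewhere. The conditional expectation in (12.2) is $E_{x'}\psi_n(z)$. Replace it by
$$h_{\mathcal A}(x):=E_{x'}\big[\psi_n(z)\,1[Z(z)\le T]\big].$$
Since $z$ is uniformly distributed, the change has norm at most $P(Z>T)^{1/2}$. By (12.1), this is at most $1/(nJ)$ when $T=Ck\log n$ with $C$ large enough. So the total change in (12.2) has norm at most $1/n$.

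Now fix $x'$. The records of $z$ outside $\mathcal A^+$ are then fixed. So $\psi_n(z)1[Z\le T]$ is a sum, with coefficients $\pm1$, of at most $n^{C(T+k)}$ indicators, each prescribing a value $R_B$ for the record of every $B\in\mathcal A^+$. Each such indicator is a single node:
$$\mathrm{sat}\Big(\sum_{B\in\mathcal A^+}1[\text{the record of }B\text{ in }z\text{ is }R_B]-|\mathcal A^+|+1\Big).$$
Its input is an $r$-local sum in $x$, bounded by $25k+1$.

Averaging over $x'$ does not increase the total output weight. The resulting network therefore has size at most
$$J\,n^{C(T+k)}=\exp\big(O(k\log^2n)\big)\le\exp(n^{\gamma+\epsilon})$$
for large $n$. ∎

## 13. Concluding Remarks

On images with independent pixels, the order introduced by Minsky and Papert governs what networks with one hidden layer can learn about topology. The estimators of Examples 3 and 4 all need complexity exponential in it. For connectedness of opposite sides the exponent is $3/4$, and a convolutional stage changes only the effective resolution of the retina.

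There are limits to what has been proved. The constants are large, and the independence of the pixels is used throughout. We do not bound the number of sigmoids when the inner and the output weights are both unrestricted real numbers. Example 3 restricts the latter, and Example 4 the former.

Finally, Theorem 1 concerns convex losses, and Theorems 6 and 7 concern squared error. It would be interesting to know whether the exponent remains $3/4$ when a network is judged only by its probability of misclassification.

## References

BARRON, A. R. (1993): "Universal approximation bounds for superpositions of a sigmoidal function." *IEEE Transactions on Information Theory*, **39:3**, pp. 930–945.

BAYO, D., A. HONECKER, and R. A. RÖMER (2023): "The percolating cluster is invisible to image recognition with deep learning." arXiv:2303.15298.

BENJAMINI, I., G. KALAI, and O. SCHRAMM (1999): "Noise sensitivity of Boolean functions and applications to percolation." *Publications Mathématiques de l'IHÉS*, **90**, pp. 5–43.

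VAN DEN BERG, J. and H. KESTEN (1985): "Inequalities with applications to percolation and reliability." *Journal of Applied Probability*, **22**, pp. 556–569.

CAMPI, M. and P. R. KUMAR: "Learning functional relationships in high dimensions: An assessment of perceptrons, neural networks, and other methodologies."

DANIELY, A. (2017): "Depth separation for neural networks." In *Proceedings of the Conference on Learning Theory*, pp. 690–696.

GARBAN, C., G. PETE, and O. SCHRAMM (2010): "The Fourier spectrum of critical percolation." *Acta Mathematica*, **205**, pp. 19–104.

HAJNAL, A., W. MAASS, P. PUDLÁK, M. SZEGEDY, and G. TURÁN (1993): "Threshold circuits of bounded depth." *Journal of Computer and System Sciences*, **46**, pp. 129–154.

JONES, L. K. (1992): "A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training." *The Annals of Statistics*, **20:1**, pp. 608–613.

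KRAUSE, M. and P. PUDLÁK (1997): "On the computational power of depth-2 circuits with threshold and modulo gates." *Theoretical Computer Science*, **174**, pp. 137–156.

LI, R. and E. MOSSEL (2025): "Noise sensitivity and learning lower bounds for hierarchical functions." arXiv:2502.05073.

LINIAL, N., Y. MANSOUR, and N. NISAN (1993): "Constant depth circuits, Fourier transform, and learnability." *Journal of the ACM*, **40:3**, pp. 607–620.

MINSKY, M. and S. PAPERT (1988): *Perceptrons: An Introduction to Computational Geometry*. MIT Press. Expanded Edition.

NOLIN, P. (2008): "Near-critical percolation in two dimensions." *Electronic Journal of Probability*, **13**, pp. 1562–1623.

SCHRAMM, O. and S. SMIRNOV (2011): "On the scaling limits of planar percolation." *The Annals of Probability*, **39:5**, pp. 1768–1814.

SHERSTOV, A. A. (2011): "The pattern matrix method." *SIAM Journal on Computing*, **40:6**, pp. 1969–2000.

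SMIRNOV, S. and W. WERNER (2001): "Critical exponents for two-dimensional percolation." *Mathematical Research Letters*, **8**, pp. 729–744.
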